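\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\err}{\mathcal E}
\newcommand{\terr}{\widehat{\mathcal E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{The Price of the Wrong Basis: Boundary Conditions and the\\ Sample Complexity of Minimum-Norm Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral neural operators whose basis satisfies the boundary conditions (BCs) are observed to be more accurate than the Fourier neural operator (FNO), although the FNO is a universal approximator. We prove that the basis can change the amount of training data needed by an unbounded factor, and we determine when it does in the following model. The target is a linear contraction, diagonal in the Laplace eigenbasis of a cube with Dirichlet, Neumann or Robin BCs, on a grid with $N$ cells per side. The inputs are Gaussian fields correlated over a fixed number of cells. A ReLU or GELU network of fixed, sufficiently large width and depth, with spatially constant biases, is fitted to a fixed small tolerance with nearly the least product of layer norms. If the layers use the eigenbasis, a number of samples independent of $N$ suffices. For the FNO with coordinate channels, with or without zero padding, the answer depends on an explicit quantity, the energy reflected at the boundary. If it tends to zero, as for the heat equation, boundedly many samples again suffice. If it stays positive, as for the wave equation, the FNO needs between $cN/\log N$ and $CN\log N$ samples. An FNO of the given size can approximate the target, but on fewer samples it is cheaper to memorize the data. One extra input channel removes the gap.
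\end{abstract}

\noindent\textbf{Keywords:} neural operator, spectral method, boundary conditions, sample complexity, generalization.

\noindent\textbf{MSC:} 68Q32, 68T07, 65M70, 65T50.

\section{Introduction}\label{sec:intro}

A spectral method begins with the choice of a basis that fits the BCs of the problem. For a linear method, approximation theory explains this rule. A spectral neural operator also has nonlinear activations, many channels and access to the spatial coordinates, and with these it can make up for a basis that does not fit. This raises a question: what, if anything, does a neural operator provably lose by using the wrong basis?

The FNO \cite{fno} alternates Fourier multipliers with pointwise activations. Liu, Wang, Bao, Qian, Zhang and Song \cite{opno} proposed to replace the Fourier basis by one that satisfies the BCs. They called the framework spectral operator learning (SOL) and realized it with combinations of Chebyshev polynomials. A version with sine and cosine bases on uniform grids followed in \cite{spfno}, where it outperformed zero-padded FNOs. The explanation offered in \cite[Section~4.5]{opno} is that the right basis lowers both the approximation error and the estimation error. Related experiments concern the enforcement of BCs \cite{boon} and the alignment of the basis with the Green's function \cite{hartley}.

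Existing theory does not decide the matter. FNOs are universal once they are given positional information \cite{klm,lls}. Generalization bounds for FNOs \cite{kimkang,subedi,csw} do not compare bases. The data lower bounds of \cite{data} concern broad classes of operators and hold for every architecture. The separation in \cite{lmhm} concerns network size, and compares linear with nonlinear reconstruction. To our knowledge, no gap in sample complexity has been proved between deep neural operators that differ only in whether their basis respects the BCs.

We prove such a gap, and find its size up to logarithmic factors. We work on the unit cube in $\R^d$, and on each face we impose
\begin{equation}\label{eq:bc}
\partial_{\mathbf n}u+\alpha u=0,\qquad \alpha\in[0,\infty].
\end{equation}
The constant $\alpha$ may depend on the face; $\alpha=0$ is the Neumann BC and $\alpha=\infty$ is the Dirichlet BC. The target is any linear contraction that is diagonal in the eigenbasis of the discrete Laplacian. The inputs are Gaussian fields correlated over a fixed number of cells, so the number $N$ of cells per side also measures the highest frequency in the data. The networks are nonlinear, have spatially constant biases, and have a fixed, sufficiently large width and depth. Both architectures are trained by the same rule: fit the data to a fixed small tolerance with nearly the least \emph{gain}, which is the product of the layer norms. In this setting we obtain the following.

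\textbf{A dichotomy.} With the eigenbasis, $O(1)$ samples suffice. For the FNO, $O(1)$ samples suffice if the reflected energy \eqref{eq:r} tends to zero. If it stays positive, the number needed lies between $cN/\log N$ and $CN\log N$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:dich}).

\textbf{The cost of a reflection.} An FNO of any width and depth needs gain of order $\sqrt N$ to reproduce a fixed fraction of a nonvanishing reflected wave. An FNO of bounded width and depth attains this order (Theorems~\ref{thm:lower} and~\ref{thm:upper}).

\textbf{Memorization is cheaper.} An FNO of bounded width and depth fits $n$ samples with gain $O(\sqrt{n\log N})$. For $n=o(N/\log N)$ the learning rule therefore selects a network that fits the data and misses the reflected wave. For the one-dimensional Dirichlet or Neumann wave equation at the crossing time, with white noise inputs, this network is asymptotically no better than predicting zero.

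\textbf{A remedy.} If the FNO receives one more input channel, a normalized spike in one cell, then $O(1)$ samples suffice for all these targets.

Several ingredients come from elsewhere. Products of layer norms are a standard measure of capacity \cite{bft}. Comparing architectures through the sample complexity of minimum-norm rules, by way of a cheap interpolant, follows the depth separation of \cite{parkinson}. Our uniform convergence bound adapts the argument of \cite{bs}. The Toeplitz-plus-Hankel form of functions of difference matrices is discussed in \cite{strang}. The constructions use Bluestein's factorization of the Fourier transform \cite{bluestein} and the equal-peak correlation filters of optical pattern recognition \cite{sdf}.

Section~\ref{sec:sol} fixes the model, Section~\ref{sec:main} gives the results, and Section~\ref{sec:examples} applies them. The longer proofs are in the appendices.

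\section{Spectral operator learning with a norm penalty}\label{sec:sol}

\subsection{The grid, the target and the inputs}

Let $N\ge4$, $\Gamma_N=\{0,\dots,N-1\}^d$ and $D=N^d$. The index $j$ stands for the cell centre with coordinates $(j_\nu+\frac12)/N$. We write $|\cdot|$ for Euclidean norms. For grid functions $v$, possibly vector valued, and for matrices $X,Y$, put
\[
\|v\|^2=\frac1D\sum_j|v(j)|^2,\qquad \la X,Y\ra=\frac1D\tr(X^TY),\qquad \|X\|_2^2=\la X,X\ra .
\]
The operator norm is $\|X\|$. We often use
\begin{equation}\label{eq:rank}
\|X\|_2\le\|X\|\,(\operatorname{rank}X/D)^{1/2}.
\end{equation}

Let $\Delta_N$ be the second-order difference Laplacian, with \eqref{eq:bc} imposed through ghost values. At a left end the condition reads $(u_{-1}-u_0)+\frac{\alpha}{2N}(u_{-1}+u_0)=0$. For $d=1$ the orthonormal eigenvectors are
\begin{equation}\label{eq:basis}
\varphi_k(j)=c_k\cos\big(\mu_k(j+\tfrac12)-\psi_k\big),\qquad \frac{k\pi}N\le\mu_k\le\frac{(k+1)\pi}N,\qquad 0\le k<N,
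\end{equation}
by Lemma~\ref{lem:basis}. For $d>1$ they are the tensor products $\varphi_k$, $k\in\Gamma_N$. We call them the \emph{adapted basis}. For Dirichlet and Neumann BCs it is the discrete sine or cosine basis. The target is
\[
G=\sum_{k\in\Gamma_N}g_k\,\varphi_k\varphi_k^T,\qquad g_k\in[-1,1].
\]

Let $\tau_\nu$ be the cyclic shift by one cell in direction $\nu$, so that $\tau_\nu v(j)=v(j-e_\nu)$. The failure of a matrix to commute with shifts is measured by
\[
[X]=\max_{\nu}\ \max_{1\le s\le N}\ (N/s)^{1/2}\,\|\tau_\nu^sX-X\tau_\nu^s\|_2 .
\]
The input is $a=B\xi$, where $\xi$ is a standard Gaussian vector on $\Gamma_N$ and, for a fixed $\beta\ge1$,
\begin{equation}\label{eq:input}
\|B\|\le\beta,\qquad\|B^{-1}\|\le\beta,\qquad[B]\le\beta .
\end{equation}
White noise, which favours no orthonormal basis, has $B=I$ and $\beta=1$.

The Mat\'ern-type fields $B=(I-\ell^2N^{-2}\Delta_N)^{-b}$, with fixed $\ell,b>0$, also satisfy \eqref{eq:input} uniformly in $N$. Indeed, $N^{-2}\Delta_N$ has its spectrum in $[-4d,0]$. It differs from its periodic version by a bounded matrix of rank at most $2dD/N$, so $[N^{-2}\Delta_N]$ is bounded by \eqref{eq:rank}. It remains to use $\|f(X)-f(Y)\|_2\le\operatorname{Lip}(f)\|X-Y\|_2$, valid for symmetric $X,Y$.

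\subsection{The networks}

The activation $\sigma$ has Lipschitz constant $\ell_\sigma$ and satisfies
\begin{equation}\label{eq:sigma}
\sigma(t)-\sigma(-t)=t,\qquad \lim_{t\to-\infty}\sigma(t)=0 .
\end{equation}
ReLU, GELU, SiLU, softplus and hard-swish all qualify. Note that $\ell_\sigma\ge1$ and $\sigma(t)-\max(t,0)=\sigma(-|t|)$.

To allow padding, fix $M$ with $N\le M\le2N$, and let $Z$ be extension by zero from $\Gamma_N$ to $\Gamma_M$. Norms on $\Gamma_M$ keep the factor $1/D$, and $\tau_\nu$ also denotes the cyclic shift of $\Gamma_M$. The coordinate channels are $x_\nu(j)=(j_\nu+\frac12)/N$ for $j\in\Gamma_M$. A network of depth $L$ is a map
\[
v_0=(Za,x),\qquad v_l=\sigma(K_lv_{l-1}+b_l)\quad(0<l<L),\qquad F(a)=Z^T(K_Lv_{L-1}+b_L).
\]
Each bias $b_l$ is a vector, constant in space. The width is the largest number of channels. We compare three classes of networks of width at most $W$ and depth at most $L$.
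\begin{itemize}
\item The \emph{Fourier class} $\mathcal F(W,L)$. Each $K_l$ is a real linear operator that commutes with the cyclic shifts of $\Gamma_M$. Equivalently, it multiplies each Fourier mode by a matrix.
\item The \emph{adapted class} $\mathcal A(W,L)$. Here $M=N$, and each $K_l$ multiplies the coefficient vector of each $\varphi_k$ by a real matrix.
\item The class $\mathcal F^+(W,L)$. This is the Fourier class with the additional input channel $\zeta=\sqrt D\,\mathbf 1_{\{0\}}$, which has $\|\zeta\|=1$.
\end{itemize}
Truncated multipliers and pointwise linear maps are special cases of these layers. The \emph{gain} of a network is
\[
\Lambda(F)=\ell_\sigma^{L-1}\prod_{l=1}^L\max\{1,\|K_l\|,|b_l|\}.
\]
It depends on the parameters, and it bounds the Lipschitz constant of the network as a function of $v_0$.

\subsection{The learning rule}

Given independent inputs $a_1,\dots,a_n$, the test error and the training error are
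\[
\err(F)=\big(\E\|F(a)-Ga\|^2\big)^{1/2},\qquad
\terr(F)=\Big(\frac1n\sum_{i=1}^n\|F(a_i)-Ga_i\|^2\Big)^{1/2}.
\]
Fix $\varepsilon\in(0,1)$ and $\delta\in(0,\frac12)$. A network in a given class is an \emph{economical fit} if $\terr(F)\le\varepsilon$ and its gain is at most twice the infimum of the gain over all such networks in the class. The \emph{sample complexity} $n^*$ of the class is the least $n_0$ such that the following holds for every $n\ge n_0$: with probability at least $1-\delta$, economical fits exist and all of them have $\err(F)\le2\varepsilon$.

Constants $c,C,W_0,L_0$ depend only on $d,\beta,\sigma,\varepsilon,\delta$. In particular they are independent of $N$, $M$, $n$, $g$ and the BCs. Constants $C_{W,L}$ may also depend on $W$ and $L$.

\section{Reflected energy and sample complexity}\label{sec:main}

\subsection{The reflected energy}

Define a probability distribution on $\Z$ by $w(0)=\frac12$, $w(m)=2/(\pi m)^2$ for odd $m$, and $w(m)=0$ otherwise. The \emph{reflected energy} of $G$ is
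\begin{equation}\label{eq:r}
r(g)^2=\frac1{2D}\sum_{k,l\in\Gamma_N}(g_k-g_l)^2\prod_{\nu=1}^dw(k_\nu-l_\nu).
\end{equation}
The name comes from the method of images. For $S\subset\{1,\dots,d\}$, let $R_S$ be the reflection that replaces $j_\nu$ by $N-1-j_\nu$ for $\nu\in S$. A matrix is called Toeplitz if its $(i,j)$ entry depends only on $i-j\in\Z^d$.

\begin{prop}[Images]\label{prop:images}
There are real Toeplitz matrices $T_S$ with $\|T_S\|\le C$ such that
\[
G=T_\emptyset+H,\qquad H=\sum_{S\ne\emptyset}T_SR_S,\qquad \big|\,\|H\|_2^2-r(g)^2\big|\le\eta_N .
\]
Here $\eta_N$ depends only on $d$ and $N$, and $\eta_N\to0$ as $N\to\infty$.
\end{prop}

The proof is in Appendix~\ref{app:basis}.

\subsection{The gain of a Fourier network}

Shifting the input of an FNO to the right shifts its output to the right, up to an effect of the coordinate channels and the padding. A reflected wave moves to the left. Over $s$ cells the coordinates change by only $O(\sqrt{s/N})$ in norm, so a large gain is needed to make up the difference.

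\begin{thm}[Lower bound on the gain]\label{thm:lower}
Under \eqref{eq:input}, every Fourier network $F$, of any width and depth, satisfies
\[
\beta^2\,\err(F)^2\ \ge\ \|H\|_2^2-C\Big(\frac{\Lambda(F)^2}N\Big)^{1/3}.
\]
\end{thm}

The order $\sqrt N$ is sharp, but a much smaller gain is enough to fit a small training set.

\begin{thm}[Upper bounds on the gain]\label{thm:upper}
Under \eqref{eq:input} and \eqref{eq:sigma}, there are $W_0,L_0$ with the following properties.
\begin{enumerate}
\item[(a)] Some $F\in\mathcal F(W_0,L_0)$ has $\err(F)\le\varepsilon/2$ and $\Lambda(F)\le C\sqrt N$.
\item[(b)] Some $F\in\mathcal F^+(W_0,L_0)$ has $\err(F)\le\varepsilon/2$ and $\Lambda(F)\le C$.
\item[(c)] If $\beta\|H\|_2\le\varepsilon/4$, some $F\in\mathcal F(W_0,L_0)$ has $\err(F)\le\varepsilon/2$ and $\Lambda(F)\le C$.
\item[(d)] For every $n\ge1$, with probability at least $1-\delta$, some $F\in\mathcal F(W_0,L_0)$ has $\terr(F)\le\varepsilon$ and $\Lambda(F)\le C\sqrt{n\log N}$.
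\end{enumerate}
\end{thm}

The network in (b) turns the spike $\zeta$ into chirps and builds each reflection from them. The network in (d) has no spike channel. Its first layer is a single filter, computed from the data, that produces a sharp peak at the origin for every training input. The rest of the network uses this peak in place of $\zeta$. Theorems~\ref{thm:lower} and~\ref{thm:upper} are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\subsection{The sample complexity}

A network has $O(LW^2D)$ parameters, and each sample supplies $D$ Gaussian coordinates. The factors $D$ cancel in the following bound, proved in Appendix~\ref{app:uniform}.

\begin{prop}\label{prop:uniform}
For each of the three classes, with probability at least $1-\delta$, every network $F$ in the class satisfies
\[
|\err(F)-\terr(F)|\le C\,\Lambda(F)\sqrt{\frac{LW^2\log\big(2nLW\Lambda(F)\big)}n}.
\]
\end{prop}

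\begin{thm}[Sample complexity]\label{thm:main}
Assume \eqref{eq:input} and \eqref{eq:sigma}, and let $W\ge W_0$ and $L\ge L_0$.
\begin{enumerate}
\item[(i)] The classes $\mathcal A(W,L)$ and $\mathcal F^+(W,L)$ have $n^*\le C_{W,L}$.
\item[(ii)] The class $\mathcal F(W,L)$ has $n^*\le C_{W,L}\,N\log N$. If $\beta^2(r(g)^2+\eta_N)\le\varepsilon^2/16$, it has $n^*\le C_{W,L}$.
\item[(iii)] For every $n\ge1$, with probability at least $1-\delta$, economical fits in $\mathcal F(W,L)$ exist and all of them satisfy
\[
\beta^2\,\err(F)^2\ \ge\ r(g)^2-C\Big(\frac{n\log N}N\Big)^{1/3}-\eta_N .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that a class contains a network $F_0$ with $\err(F_0)\le\varepsilon/2$ and gain at most $\Lambda_0$. Let $n\ge C_{W,L}\Lambda_0^2\log(2\Lambda_0)$. On the event of Proposition~\ref{prop:uniform}, every network of gain at most $2\Lambda_0$ has $|\err-\terr|\le\varepsilon/2$. In particular $\terr(F_0)\le\varepsilon$. Hence economical fits exist, have gain at most $2\Lambda_0$, and have test error at most $2\varepsilon$.

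In the adapted class, $Ga=\sigma(Ga)-\sigma(-Ga)$ is a network with zero error and gain at most $2\ell_\sigma$. Together with Theorem~\ref{thm:upper}(a)--(c) and Proposition~\ref{prop:images}, this proves (i) and (ii).

On the event of Theorem~\ref{thm:upper}(d), economical fits in $\mathcal F(W,L)$ exist and have gain at most $C\sqrt{n\log N}$. Theorem~\ref{thm:lower} and Proposition~\ref{prop:images} then give (iii).
\end{proof}

\begin{cor}[Dichotomy]\label{cor:dich}
Consider a sequence of such problems with $N\to\infty$ and with $d,\beta,\sigma,\varepsilon,\delta$, $W\ge W_0$ and $L\ge L_0$ fixed. The sample complexity of $\mathcal A(W,L)$ stays bounded. If $r(g)\to0$, so does that of $\mathcal F(W,L)$. If $\liminf r(g)>2\beta\varepsilon$, then for large $N$ the sample complexity of $\mathcal F(W,L)$ satisfies
\[
c'\,\frac N{\log N}\le n^*\le C_{W,L}\,N\log N ,
\]
where $c'>0$ depends also on $\liminf r(g)$, but not on $W$ or $L$.
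\end{cor}

\begin{proof}
Only the lower bound needs comment. For small $c'$ and $n\le c'N/\log N$, part (iii) gives $\err(F)>2\varepsilon$ with probability at least $1-\delta>\delta$.
\end{proof}

The failure of the FNO need not come from stopping at a positive tolerance. For hard-swish \cite{hswish}, a piecewise quadratic activation similar to GELU, it persists under exact interpolation and under every strength of the penalty.

\begin{thm}[Every penalty strength]\label{thm:exact}
Assume \eqref{eq:input}, and let $\sigma(t)=t\min\{\max\{t+3,0\},6\}/6$. There are $W_0,L_0$ such that the following holds for $W\ge W_0$, $L\ge L_0$ and $n\le N$. Call $F$ optimal in a class if it minimizes $\terr+\lambda\Lambda$ for some $\lambda>0$, or if it minimizes $\Lambda$ subject to $\terr=0$; in the second case put $\lambda=0$. Then each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
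\item[(i)] Every optimal $F\in\mathcal A(W,L)$ has $\err(F)\le3\lambda+C_{W,L}\sqrt{\log(2n)/n}$.
\item[(ii)] The class $\mathcal F(W,L)$ interpolates the data, and every optimal $F\in\mathcal F(W,L)$ has
\[
\beta^2\err(F)^2\ge r(g)^2-C\big(n(\log N)^C/N\big)^{1/3}-\eta_N .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:exact}.

\section{Examples}\label{sec:examples}

Let $\omega_k=N|(\mu_{k_1},\dots,\mu_{k_d})|$ be the frequency of $\varphi_k$, where each $\mu_{k_\nu}$ belongs to the BCs of direction $\nu$. For Dirichlet and Neumann BCs the numbers $\omega_k^2$ are exact eigenvalues of $-\Delta$, and the operators below are the exact solution operators on the resolved modes.

\subsection{Example 1: Wave equation}

For $u_{tt}=\Delta u$ with $u(0)=a$ and $u_t(0)=0$, the map $a\mapsto u(t)$ has $g_k=\cos(t\omega_k)$. For fixed $0<t<1$ and arbitrary BCs of the form \eqref{eq:bc}, Appendix~\ref{app:wave} shows that
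\begin{equation}\label{eq:wave}
\|G\|_2^2\to\frac12,\qquad r(g)^2\to\frac12\int_{[0,1]^d}\Big(1-\prod_{\nu=1}^d\Big(1-\frac{ty_\nu}{|y|}\Big)\Big)\,dy>0 .
\end{equation}
The integrand is the probability that a ray with direction $y/|y|$ and a uniformly random starting point meets the boundary before time $t$. For small $\varepsilon$, Corollary~\ref{cor:dich} gives the gap in every dimension.

With white noise inputs and $n=o(N/\log N)$, Theorem~\ref{thm:main}(iii) says more. The squared test error of the fitted FNO, divided by $\E\|Ga\|^2$, is asymptotically at least the fraction of rays that have met the boundary. For $d=1$ this fraction is $t$.

At the crossing time $t=1$, with $d=1$ and the same Dirichlet or Neumann BC at both ends, $g_k=\pm(-1)^k$. Then $r(g)\to1=\|G\|_2$ by \eqref{eq:r}. The FNO has training error at most $\varepsilon$ and test error at least $1-o(1)$, while the zero map has test error $1$.

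\subsection{Example 2: Heat equation}

Here $g_k=\exp(-t\omega_k^2)$ lies in $[0,1]$ and is monotone in each index. Therefore $D^{-1}\sum_k(g_k-g_{k+m})^2\le\min\{1,\sum_\nu|m_\nu|/N\}$, and
\[
r(g)^2\le C\,\frac{\log N}N
\]
uniformly in $t\ge0$ and in the BCs. This includes times $t\asymp N^{-2}$, for which the output has norm of order one. At a fixed tolerance both bases need only boundedly many samples.

\subsection{Discussion of the generalization errors}

In this model the advantage of the adapted basis lies in estimation. The Fourier class already contains an accurate network, but the data do not force the learning rule to choose it until $n$ is nearly of order $N$.

The resulting error lies in the interior of the domain. Correcting the output of the FNO in the cells next to the boundary does not remove it (Remark~\ref{rem:interior}). The adapted basis helps because it accounts for how the BC acts on waves in the interior.

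The approximation theorems in \cite{klm,opno,csw} allow biases that depend on position, whereas implementations commonly use coordinate channels instead \cite{lls}. The two choices are equivalent for universality. The comparison of $\mathcal F$ with $\mathcal F^+$ shows that the form of the positional information can change the sample complexity by a factor of nearly $N$.

\section{Conclusion}

For minimum-gain learning of linear operators diagonal in a Laplace eigenbasis on a cube, from Gaussian data correlated at the grid scale, a basis that respects the BCs saves a factor of order $N$ in samples, up to logarithms, when the reflected energy stays positive. When that energy vanishes, the saving at a fixed tolerance is at most a constant factor.

Several questions remain open. The two bounds in Corollary~\ref{cor:dich} differ by a factor $\log^2N$. We have not treated nonlinear targets, gradient descent, Euclidean weight decay, or the polynomial basis of \cite{opno} on its nonuniform grid. The experiments of \cite{opno} are parabolic and have smooth inputs, so our lower bound does not explain the particular gains measured there.

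\appendix

\section{The adapted basis and its properties}\label{app:basis}

\subsection{Eigenvectors}

\begin{lemma}\label{lem:basis}
For $d=1$ there is an orthonormal eigenbasis of the form \eqref{eq:basis} with
\[
N\mu_k=k\pi+\vartheta_k,\qquad \pi\ge\vartheta_0\ge\dots\ge\vartheta_{N-1}\ge0,\qquad \frac N2\le c_k^{-2}\le\frac N2+\frac1{2\sin\mu_k}.
\]
\end{lemma}

\begin{proof}
First let the parameters $\alpha_\pm$ of the two ends lie in $(0,\infty)$. Put $\psi_\pm(\mu)=\arctan\big(\frac{\alpha_\pm}{2N}\cot\frac\mu2\big)$. These functions decrease from $\pi/2$ to $0$ on $(0,\pi)$. The sequence $\cos(\mu(j+\frac12)-\psi_-(\mu))$ satisfies the interior eigenvalue equation and the left BC. It satisfies the right BC if $N\mu-\psi_-(\mu)-\psi_+(\mu)\in\pi\Z$.

The last expression increases from $-\pi$ to $N\pi$. So it equals $k\pi$ at exactly one point $\mu_k$, for each $0\le k<N$. The eigenvalues $2N^2(\cos\mu_k-1)$ are distinct, and $\vartheta_k=\psi_-(\mu_k)+\psi_+(\mu_k)$ decreases in $k$. Finally,
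\[
\sum_{j=0}^{N-1}\cos^2\big(\mu_k(j+\tfrac12)-\psi_-(\mu_k)\big)=\frac N2+\frac{\sin2\psi_-(\mu_k)+\sin2\psi_+(\mu_k)}{4\sin\mu_k}.
\]
The matrix $\Delta_N$ is continuous in $\alpha_\pm\in[0,\infty]$. The remaining cases follow by passing to a convergent subsequence, with the convention $1/0=\infty$.
\end{proof}

By monotonicity, $\sum_k|\vartheta_{k+m}-\vartheta_k|\le\pi|m|$. Hence, for fixed $m$, all but $O(\sqrt N)$ indices $k$ satisfy
\begin{equation}\label{eq:good}
|\vartheta_{k+m}-\vartheta_k|\le N^{-1/2},\qquad Nc_k^2=2+O(N^{-1/2}),\qquad Nc_{k+m}^2=2+O(N^{-1/2}),
\end{equation}
uniformly in the BCs. We also need the kernel
\begin{equation}\label{eq:fejer}
\Psi_N(\theta)=\Big|\sum_{j=0}^{N-1}e^{\ii j\theta}\Big|^2=\frac{\sin^2(N\theta/2)}{\sin^2(\theta/2)}\le\frac{CN^2}{1+N^2\operatorname{dist}(\theta,2\pi\Z)^2}.
\end{equation}

\subsection{The image decomposition}

In one dimension $\varphi_k\varphi_k^T=P_k+Q_kR_{\{1\}}$, where
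\[
P_k(i,j)=\tfrac12c_k^2\cos\big(\mu_k(i-j)\big),\qquad Q_k(i,j)=\tfrac12c_k^2\cos\big(\mu_k(i-j)+N\mu_k-2\psi_k\big).
\]
Taking tensor products gives $G=\sum_ST_SR_S$. Here $T_S$ is the sum over $k$ of $g_k$ times the tensor product with factor $Q_{k_\nu}$ for $\nu\in S$ and factor $P_{k_\nu}$ for $\nu\notin S$. Thus $T_S(i,j)=t_S(i-j)$, and $t_S(m)$ is a combination of the exponentials $\prod_\nu e^{\pm\ii\mu_{k_\nu}m_\nu}$ with coefficients of modulus at most $(2N)^{-d}$.

The de la Vall\'ee Poussin kernel $V=(\Psi_{2N}-\Psi_N)/N$ has Fourier coefficients $\hat V(m)=1$ for $|m|\le N$ and $\hat V(m)=0$ for $|m|\ge2N$. By \eqref{eq:basis} and \eqref{eq:fejer}, $\sum_k|V(\pm\mu_k-\theta)|\le CN$ for all $\theta$. Therefore
\[
f_S(\theta)=\sum_{m\in\Z^d}t_S(m)\prod_\nu\hat V(m_\nu)\,e^{-\ii m\cdot\theta}\qquad\text{satisfies}\qquad|f_S|\le C .
\]
If $\max_\nu|m_\nu|<N$, there is no aliasing in the quadrature
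\[
t_S(m)=(3M)^{-d}\sum_{l\in\Gamma_{3M}}f_S\Big(\frac{2\pi l}{3M}\Big)e^{2\pi\ii m\cdot l/(3M)} .
\]
Write $l=3l'+z$ with $l'\in\Gamma_M$ and $z\in\{0,1,2\}^d$. This gives
\begin{equation}\label{eq:toep}
T_S=3^{-d}\sum_zZ^T\,\Omega_z\,C_{S,z}\,\Omega_z^{-1}\,Z .
\end{equation}
Here $\Omega_z$ is multiplication by $e^{2\pi\ii z\cdot j/(3M)}$, and $C_{S,z}$ is the Fourier multiplier on $\Gamma_M$ with symbol $f_S(2\pi(3l'+z)/(3M))$. In particular $\|C_{S,z}\|\le C$ and $\|T_S\|\le C$.

\subsection{Reflections are nearly orthogonal to stationary matrices}

The seminorm $[\cdot]$ satisfies
\[
[X^T]=[X],\qquad[XY]\le[X]\,\|Y\|+\|X\|\,[Y],\qquad[X^{-1}]\le\|X^{-1}\|^2[X].
\]
If $T$ is Toeplitz, then $\tau_\nu^sT\tau_\nu^{-s}$ and $T$ agree at all entries with $i_\nu,j_\nu\ge s$. Their difference has rank at most $2sD/N$, so $[T]\le3\|T\|$ by \eqref{eq:rank}.

\begin{lemma}\label{lem:orth}
For every real matrix $X$ and every integer $1\le q\le N/2$,
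\[
|\la H,X\ra|\le C\|X\|_2\,q^{-1/2}+C\big(\|X\|+[X]\big)(q/N)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $S\neq\emptyset$ and $\nu\in S$, and write $\tau=\tau_\nu$ and $Y=T_S^TX$. Since $\tau^sR_S\tau^{-s}=\tau^{2s}R_S$, we have
\[
\la T_SR_S,X\ra=\la R_S,Y\ra=\la\tau^{2s}R_S,\tau^sY\tau^{-s}\ra .
\]
For $0\le s<q$ this differs from $\la\tau^{2s}R_S,Y\ra$ by at most $[Y](q/N)^{1/2}$. The $q$ permutation matrices $\tau^{2s}R_S$ are orthonormal, so their average has $\|\cdot\|_2$-norm $q^{-1/2}$. Averaging over $s$ gives
\[
|\la T_SR_S,X\ra|\le\|Y\|_2q^{-1/2}+[Y](q/N)^{1/2}.
\]
Now use $\|T_S\|+[T_S]\le C$ and sum over $S$.
\end{proof}

\subsection{The norm of the reflected part}

We complete the proof of Proposition~\ref{prop:images}. Lemma~\ref{lem:orth} with $X=T_\emptyset$ and $q=\lfloor\sqrt N\rfloor$ gives
\begin{equation}\label{eq:pyth}
\|H\|_2^2=\|G\|_2^2-\|T_\emptyset\|_2^2+O(N^{-1/4}).
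\end{equation}
Here $\|G\|_2^2=D^{-1}\sum_kg_k^2$ and $\|T_\emptyset\|_2^2=D^{-1}\sum_{k,l}g_kg_l\prod_\nu\tr(P_{k_\nu}P_{l_\nu})$. In one dimension,
\[
\tr(P_kP_l)=\tfrac18c_k^2c_l^2\big(\Psi_N(\mu_k-\mu_l)+\Psi_N(\mu_k+\mu_l)\big).
\]
By \eqref{eq:basis} and \eqref{eq:fejer}, the terms containing $\mu_k+\mu_l$ sum to $O(\log N)$ over all $k,l$. The term containing $\mu_k-\mu_l$ is at most $C/(1+|k-l|^2)$. For fixed $m=l-k$, and for $k$ satisfying \eqref{eq:good}, it converges uniformly to
\[
\frac12\Big(\frac{\sin(\pi m/2)}{\pi m/2}\Big)^2=w(m),
\]
where the quotient is read as $1$ for $m=0$. Dominated convergence in $m$ gives
\[
\frac1N\sum_{k,l}|\tr(P_kP_l)-w(k-l)|\to0
\]
uniformly in the BCs. The $\ell^1$ norm is multiplicative under tensor products, so
\[
\|T_\emptyset\|_2^2=\frac1D\sum_{k,l}g_kg_l\prod_\nu w(k_\nu-l_\nu)+o(1)
\]
uniformly in $g$. The sums $\sum_{l\in\Gamma_N}\prod_\nu w(k_\nu-l_\nu)$ are at most $1$, and their average over $k$ tends to $1$. Expanding the square in \eqref{eq:r} and comparing with \eqref{eq:pyth} finishes the proof. \qed

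\subsection{Proof of \eqref{eq:wave}}\label{app:wave}

Put $\Theta_k=t\omega_k$ and fix $m\in\Z^d$. By \eqref{eq:good}, for all but $o(D)$ indices $k$,
\[
\Theta_{k+m}-\Theta_k=\pi t\,m\cdot k/|k|+o(1).
\]
Moreover,
\[
(g_{k+m}-g_k)^2=\big(1-\cos(\Theta_{k+m}-\Theta_k)\big)\big(1-\cos(\Theta_{k+m}+\Theta_k)\big).
\]
Split the indices into runs of $q$ consecutive values of $k_1$. On all but $o(D)$ runs the first factor is constant up to $o(1)$, and $\Theta_{k+m}+\Theta_k$ advances by $2\pi tk_1/|k|+o(1)$ per step. If $k_1\ge\rho N$, this step stays away from $2\pi\Z$, because $0<t<1$. The second cosine then averages to $O_{\rho,t}(1/q)+o(1)$ over the run. Let $N\to\infty$, then $q\to\infty$, then $\rho\to0$. We obtain
\[
\frac1D\sum_k(g_{k+m}-g_k)^2\to\int_{[0,1]^d}\big(1-\cos(\pi t\,m\cdot y/|y|)\big)\,dy .
\]
The same argument applied to $g_k^2=\frac12(1+\cos2\Theta_k)$ gives $\|G\|_2^2\to\frac12$. To conclude, sum over $m$ by dominated convergence, using $\sum_{m\in\Z}w(m)e^{\ii\pi mz}=1-z$ for $z\in[0,1]$. \qed

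\section{Proof of the lower bound, Theorem~\ref{thm:lower}}\label{app:lower}

Write $\Lambda=\Lambda(F)$ and $F(a)=Z^Tf(Za,x)$. The map $f$ is $\Lambda$-Lipschitz in all its input channels, and it commutes with the cyclic shifts of $\Gamma_M$. Define the linear parts
\[
A'=\E\big[f(ZB\xi,x)\,\xi^T\big],\qquad A=Z^TA' .
\]
By Gaussian integration by parts, $A'$ is the mean Jacobian of $\xi\mapsto f(ZB\xi,x)$. Hence $\|A\|\le\|A'\|\le\beta\Lambda$. For any square-integrable random grid function $y$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\big\|\E[y\,\xi^T]\big\|_2^2\le\E\|y\|^2 .
\end{equation}

\emph{Step 1: $A$ nearly commutes with shifts.} Let $\tau=\tau_\nu^s$ with $1\le s\le N$. The matrix $\tau Z-Z\tau$ annihilates functions supported in $\{j_\nu<N-s\}$. The matrix $\tau Z^T-Z^T\tau$ has nonzero rows only where $j_\nu<s$. So both have rank at most $sD/N$ and norm at most $2$. By \eqref{eq:rank} and \eqref{eq:input},
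\[
\|\tau ZB-ZB\tau\|_2\le3\beta\sqrt{s/N}.
\]
The function $|\tau x-x|$ equals $s/N$ where $j_\nu\ge s$, and it is at most $2$ elsewhere. Hence $\|\tau x-x\|\le C\sqrt{s/N}$.

Since $\tau\xi$ has the same law as $\xi$, and $f$ commutes with $\tau$,
\[
\tau A'-A'\tau=\E\Big[\big(f(\tau ZB\xi,\tau x)-f(ZB\tau\xi,x)\big)\xi^T\Big].
\]
By \eqref{eq:bessel} and the two estimates above, $\|\tau A'-A'\tau\|_2\le C\Lambda\sqrt{s/N}$. Now
\[
\tau A-A\tau=(\tau Z^T-Z^T\tau)A'+Z^T(\tau A'-A'\tau),
\]
and \eqref{eq:rank} bounds the first term. We conclude that $[A]\le C\Lambda$.

\emph{Step 2: such a matrix misses $H$.} Apply \eqref{eq:bessel} to $y=Ga-F(a)$. This gives $\err(F)\ge\|GB-A\|_2$, and therefore
\[
\beta\,\err(F)\ge\|G-AB^{-1}\|_2=\|H+X\|_2,\qquad X=T_\emptyset-AB^{-1}.
\]
Step 1 and \eqref{eq:input} give $\|X\|+[X]\le C\Lambda$. By Lemma~\ref{lem:orth},
\[
\|H+X\|_2^2\ge\|H\|_2^2+\|X\|_2^2-\frac{C\|X\|_2}{\sqrt q}-C\Lambda\sqrt{\frac qN}\ \ge\ \|H\|_2^2-\frac Cq-C\Lambda\sqrt{\frac qN}.
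\]
If $\Lambda^2\le N$, take $q=\lfloor(N/\Lambda^2)^{1/3}\rfloor$, which lies between $1$ and $N/2$. If $\Lambda^2>N$, the theorem holds trivially because $\|H\|_2\le C$. \qed

\begin{remark}\label{rem:interior}
Discard a fixed number of layers of cells next to the boundary. This removes $O(D/N)$ rows of $GB-A$, so by \eqref{eq:rank} it lowers $\|GB-A\|_2^2$ by $O(\Lambda^2/N)$. Since \eqref{eq:bessel} holds row by row, Theorem~\ref{thm:lower} remains true for the error on the other cells, with $C$ depending also on the number of layers.
\end{remark}

\section{Proofs of the upper bounds, Theorems~\ref{thm:upper} and~\ref{thm:exact}}\label{app:upper}

All functions in this appendix live on $\Gamma_M$. A complex function is stored as two real channels, and a complex Fourier multiplier then becomes a real Fourier layer of the same norm. By \eqref{eq:sigma}, a channel can be carried exactly through a hidden layer. Two Fourier networks are composed by merging the adjacent affine maps. The gain of the composition is at most twice the product of the gains.

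\subsection{Factorization of the target}

A \emph{chirp} is a function $\chi(j)=\exp(\ii\pi\kappa j^2/M+\ii\theta j)$ on $\{0,\dots,M-1\}$, with rate $\kappa\in\{\pm1,\pm2\}$ and $\theta\in\R$. A \emph{tensor chirp} is a product of $d$ chirps, one in each variable.

Van der Corput's estimate \cite[Theorem~2.2]{gk} states that $|\sum_{0\le j<M}e^{2\pi\ii f(j)}|\le C(M|f''|^{1/2}+|f''|^{-1/2})$ when $f''$ is a nonzero real constant. Hence every chirp satisfies
\begin{equation}\label{eq:flat}
\sup_{\theta'\in\R}\Big|\sum_{j=0}^{M-1}\chi(j)e^{-\ii\theta'j}\Big|\le C\sqrt M .
\end{equation}

\begin{lemma}\label{lem:factor}
There is $m$, depending only on $d$, such that $G=Z^TXZ$, where $X$ is a sum of at most $m$ products of at most $m$ factors. Each factor is either a Fourier multiplier of norm at most $m$ or multiplication by a tensor chirp.
\end{lemma}

\begin{proof}
The chirp $\gamma(j)=\exp(\ii\pi j(j+M)/M)$ is $M$-periodic, and
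\[
e^{-2\pi\ii jk/M}=\overline{\gamma(k)}\,\gamma(k-j)\,\overline{\gamma(j)} .
\]
So the unitary discrete Fourier transform in direction $\nu$ is $U_\nu=\bar\gamma\,C_\gamma\,\bar\gamma$. Here $\bar\gamma$ acts by multiplication, and $C_\gamma$ is a cyclic convolution, which is unitary by the same identity. The map $j_\nu\mapsto N-1-j_\nu$ modulo $M$ is implemented by $\tau_\nu^{N-1}U_\nu^2$. Consequently $ZR_S=\big(\prod_{\nu\in S}\tau_\nu^{N-1}U_\nu^2\big)Z$.

Insert this and \eqref{eq:toep} into $G=\sum_ST_SR_S$. Every multiplication that occurs is by a function $\prod_\nu\exp(\ii\pi\kappa_\nu j_\nu^2/M+\ii\theta_\nu j_\nu)$ with $\kappa_\nu\in\{0,-1\}$. Such a function is the product of a tensor chirp with rates $\kappa_\nu-1$ and one with all rates equal to $1$.
\end{proof}

\subsection{Approximation of the factors}

\begin{lemma}\label{lem:emulate}
Let $X$ be a sum of at most $m$ products of at most $m$ factors. Suppose that each factor is a Fourier multiplier of norm at most $m$ or multiplication by a function of modulus one. Let $p$ list the real and imaginary parts of these functions. For every $\varepsilon'>0$ there is a network $f$ with Fourier layers and input $(Za,p)$ such that
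\[
\E\|f(Za,p)-\operatorname{Re}XZa\|^2\le\varepsilon'^2 .
\]
Its depth is bounded in terms of $m$. Its width and gain are bounded in terms of $m,\varepsilon',d,\beta,\sigma$.
\end{lemma}

\begin{proof}
Let $\rho>0$. Interpolate $t^2$ piecewise linearly on a fine partition of $[-1/\rho,1/\rho]$, and extend the interpolant by constants. By \eqref{eq:sigma}, $\sigma(bt)/b\to\max(t,0)$ uniformly as $b\to\infty$. So there is a scalar network $\sq$ with one hidden layer such that $|\sq(t)-t^2|\le\rho(1+|t|^3)$ on $\R$. It follows that
\begin{equation}\label{eq:prod}
\big|\tfrac14\big(\sq(t+s)-\sq(t-s)\big)-ts\big|\le C\rho(1+|t|^3)\qquad(t\in\R,\ |s|\le1).
\end{equation}

Pad the products with identity factors, and compute them in parallel in $m$ stages, carrying $p$ along. Let $y_l$ be the exact state after stage $l$. Implement stage $l$ by a network $f_l$ with one hidden layer. It applies the Fourier multipliers exactly, and it replaces each real multiplication by \eqref{eq:prod} with $\rho=\rho_l$.

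Apart from $p$, each entry of an exact state is a centred Gaussian variable with standard deviation at most $\beta m^m$. Hence $\E\|f_l(y_{l-1})-y_l\|^2\le C_m^2\rho_l^2$, where $C_m$ depends only on $m,d,\beta$. Telescoping gives
\[
\big(\E\|f_m\circ\dots\circ f_1(y_0)-y_m\|^2\big)^{1/2}\le C_m\sum_{l=1}^m\rho_l\prod_{l'>l}\Lambda(f_{l'}) .
\]
The width and gain of $f_l$ are bounded in terms of $m$, $\sigma$ and $\rho_l$. Choose $\rho_m,\rho_{m-1},\dots,\rho_1$, in this order, to make every term as small as required. Finally add the real parts of the products.
\end{proof}

In the rest of the proof of Theorem~\ref{thm:upper} we take $\varepsilon'=\varepsilon\sqrt\delta/8$.

\subsection{Proof of Theorem~\ref{thm:upper}(a)--(c)}

(a) In Lemma~\ref{lem:factor}, split each tensor chirp into $d$ factors of the form $\chi(j_\nu)$, and apply Lemma~\ref{lem:emulate}. It remains to produce these functions from $x$. We have
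\[
\sqrt M\,\mathbf 1_{\{j_\nu=0\}}=\frac1{\sqrt M}-\frac N{\sqrt M}(I-\tau_\nu)x_\nu .
\]
Cyclic convolution with $M^{-1/2}\chi$ in direction $\nu$ maps this function to $\chi(j_\nu)$, and it has norm at most $C$ by \eqref{eq:flat}. So $(Za,x)\mapsto(Za,p)$ is an affine Fourier layer with norm at most $C\sqrt N$ and bias at most $C$. The resulting network has test error at most $\varepsilon'$.

(b) For a tensor chirp $\chi$, cyclic convolution with $D^{-1/2}\chi$ maps $\zeta$ to $\chi$. It has norm at most $C$, by \eqref{eq:flat} and $M\le2N$. Lemmas~\ref{lem:factor} and~\ref{lem:emulate} therefore give a network $f^+$ of bounded width, depth and gain with
\begin{equation}\label{eq:pinned}
\E\|Z^Tf^+(Za,\zeta)-Ga\|^2\le\varepsilon'^2 .
\end{equation}

(c) Apply Lemma~\ref{lem:emulate} to the representation \eqref{eq:toep} of $T_\emptyset$. Each component of $p$ is the cosine of an affine function of $x\in[0,2]^d$ with bounded coefficients. By piecewise linear interpolation of the cosine, one pointwise hidden layer of bounded width and gain approximates $p$ uniformly, so closely that the output changes by at most $\varepsilon/8$. The test error is then at most $\|HB\|_2+\varepsilon'+\varepsilon/8\le\varepsilon/2$. \qed

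\subsection{A filter that locates the origin on the training set}

We use two standard facts. If $u$ is uniform on the unit sphere of $\R^k$ and $f$ is $1$-Lipschitz, then $|f(u)-\E f(u)|>t/\sqrt k$ with probability at most $2e^{-ct^2}$ \cite[Theorem~5.1.4]{vershynin}. For $n\le D$, the singular values of an $n\times D$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt D$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem~II.13]{ds}.

\begin{lemma}\label{lem:filter}
There are constants $c_0,C_0$ such that the following holds with probability at least $1-\delta/2$ whenever $n\log N\le c_0D$. There is a real Fourier multiplier $K$ with $\|K\|\le C_0\sqrt{n\log N}$ such that, for all $i\le n$,
\[
(KZa_i)(0)=\sqrt D,\qquad |(KZa_i)(j)|\le C_0\sqrt{n\log N}\quad(j\ne0).
\]
\end{lemma}

\begin{proof}
Write $a_i=B\xi_i$, and let $\Xi$ be the matrix with rows $\xi_i^T$. If $c_0$ is small, then $D$ is large and $n\le D/16$. So, with probability at least $1-\delta/4$, the singular values of $\Xi$ lie in $[\sqrt D/2,2\sqrt D]$. Put
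\[
u=D\,\Xi^T(\Xi\Xi^T)^{-1}(1,\dots,1)^T .
\]
Then $u\cdot\xi_i=D$ for all $i$. On the event just described, $|u|\le2\sqrt{nD}$ and $|\xi_i|\le2\sqrt D$. Define
\[
(Kv)(j)=D^{-1/2}\sum_{l\in\Gamma_M}(ZB^{-T}u)(l)\,v(l+j),
\]
with addition modulo $M$. Writing $\tau^j=\prod_\nu\tau_\nu^{j_\nu}$, we have
\[
(KZa_i)(j)=D^{-1/2}u^TY_j\xi_i,\qquad Y_j=B^{-1}Z^T\tau^{-j}ZB .
\]
Since $Y_0=I$, the value at the origin is $\sqrt D$. For $j\ne0$ we have $\|Y_j\|\le\beta^2$ and $\tr Y_j=\tr(Z^T\tau^{-j}Z)=0$.

Let $\hat u=u/|u|$, and write $\xi_i=(D/|u|)\hat u+s_i\hat u_i$. Here $\hat u_i$ is a unit vector orthogonal to $\hat u$, and $0\le s_i\le|\xi_i|$. For $n=1$ the second term is absent, and for $n>1$ it is almost surely nonzero. Then
\[
(KZa_i)(j)=\sqrt D\;\hat u^TY_j\hat u+D^{-1/2}|u|\,s_i\;\hat u^TY_j\hat u_i .
\]
The construction of $\hat u$ and $\hat u_i$ commutes with a simultaneous orthogonal transformation of all the $\xi_i$. Hence $\hat u$ is uniform on the sphere, and given $\hat u$, the vector $\hat u_i$ is uniform on the unit sphere of $\hat u^\perp$. For $j\neq0$ the first form therefore has mean zero, and the second has mean zero given $\hat u$. There are at most $N^C$ pairs $(i,j)$. By concentration and a union bound, all these forms are $O(\sqrt{\log N/D})$ with probability at least $1-\delta/8$. This proves the bound for $j\ne0$.

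Finally, $\|K\|$ is the maximum of $D^{-1/2}|u|\,|\hat u\cdot B^{-1}Z^Te|$ over the $M^d$ characters $e$ of $\Gamma_M$. Since $|B^{-1}Z^Te|\le\beta\sqrt D$, all these inner products are $O(\sqrt{\log N})$ with probability at least $1-\delta/8$. So $\|K\|\le C\sqrt{n\log N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(d)}

Let $h=C_1\sqrt{n\log N}$, where $C_1\ge C_0$ is a large constant chosen below. Put $c_1=\min\{c_0,(4C_1)^{-2}\}$.

If $n\log N>c_1D$, use the network of (a). Its gain is at most $C\sqrt N\le C\sqrt{n\log N}$. Its test error is at most $\varepsilon'$, so by Markov's inequality $\terr\le\varepsilon$ with probability at least $1-\delta$.

Otherwise $h\le\sqrt D/4$, and Lemma~\ref{lem:filter} applies. Define
\[
\tilde\zeta(a)=\frac{\sqrt D}{\sqrt D-2h}\,\sigma(KZa-2h),\qquad F(a)=Z^Tf^+\big(Za,\tilde\zeta(a)\big).
\]
This is a Fourier network of bounded width and depth. Its first layer has norm at most $Ch$ and bias $2h$, and the prefactor in $\tilde\zeta$ is at most $2$. Hence $\Lambda(F)\le Ch$.

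For a training input, the argument of $\sigma$ equals $\sqrt D-2h\ge h$ at the origin and is at most $-h$ elsewhere. Since $\sigma(t)-\max(t,0)=\sigma(-|t|)$,
\begin{equation}\label{eq:spike}
\max_j|\tilde\zeta(a_i)(j)-\zeta(j)|\le2\sup_{t\le-h}|\sigma(t)| .
\end{equation}
We have $h\ge C_1$, and the gain of $f^+$ does not depend on $C_1$. By \eqref{eq:sigma} we can thus choose $C_1$ so that replacing $\zeta$ by $\tilde\zeta(a_i)$ changes the output by at most $\varepsilon/2$ in norm. By \eqref{eq:pinned} and Markov's inequality, $Z^Tf^+(Z\,\cdot\,,\zeta)$ has training error at most $\varepsilon/2$ with probability at least $1-\delta/2$. Therefore $\terr(F)\le\varepsilon$ with probability at least $1-\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

If a class contains an interpolant of gain $\Lambda_0$, then every optimal network has $\Lambda\le\Lambda_0$ and $\terr\le\lambda\Lambda_0$. In the adapted class we may take $\Lambda_0\le2\ell_\sigma=3$, so (i) follows from Proposition~\ref{prop:uniform}.

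For (ii), repeat the proof of Theorem~\ref{thm:upper}(d) with one change in Lemma~\ref{lem:emulate}. Since $n\le N$, the exact states on the training set have at most $N^C$ Gaussian entries, each of bounded variance. With probability at least $1-\delta/2$, all of them are bounded in modulus by $b=C\sqrt{\log N}\ge1$. Take
\[
\sq(t)=3b^2\big(\sigma(t/b)+\sigma(-t/b)\big),
\]
which equals $t^2$ for $|t|\le3b$. Every stage is then exact on the training set, and has bounded width and gain at most $Cb^2$. The right side of \eqref{eq:spike} vanishes if $C_1\ge3$, so we take $C_1=\max\{C_0,3\}$. In both cases of that proof we obtain an interpolant with gain at most $C\sqrt n(\log N)^C$. Theorem~\ref{thm:lower} and Proposition~\ref{prop:images} give (ii). \qed

\section{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

Fix a depth $L'\le L$ and a number $R\ge1$, and consider the networks of depth $L'$ and gain at most $R$. By adding unused channels we may assume that all hidden layers have width $W$. The parameters then lie in a real vector space of dimension at most $2^{d+1}LW^2D$. We give it the norm $\max_l\max\{\|K_l\|,|b_l|\}$.

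\emph{One network.} For fixed $F$, the training error is a function of the $nD$ standard Gaussian coordinates of $\xi_1,\dots,\xi_n$. Its Lipschitz constant is at most $s=2\beta R/\sqrt{nD}$. An $s$-Lipschitz function of a standard Gaussian vector has variance at most $s^2$, and it deviates from its mean by more than $st$ with probability at most $2e^{-t^2/2}$ \cite[Theorems~3.20 and~5.6]{blm}. Since $\E[\terr(F)^2]=\err(F)^2$, it follows that
\begin{equation}\label{eq:conc}
\mathbb P\big(|\terr(F)-\err(F)|>s(1+t)\big)\le2e^{-t^2/2}.
\end{equation}

\emph{Nearby networks.} In all three classes $\|v_0\|\le\|a\|+C$, and
\[
\|v_l\|\le\ell_\sigma\max\{1,\|K_l\|,|b_l|\}\big(\|v_{l-1}\|+C\sqrt W\big).
\]
So every hidden state has norm at most $R(\|a\|+CL\sqrt W)$. Let $F$ and $F'$ have gain at most $R$ and parameters at distance at most $\rho$. Replacing the layers one at a time gives
\begin{equation}\label{eq:near}
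\|F(a)-F'(a)\|\le C\rho L^2WR^2(1+\|a\|).
\end{equation}

\emph{A net.} Put $\rho=(L^2WR^2\sqrt n)^{-1}$, and take a maximal $\rho$-separated set of networks of gain at most $R$. Their parameters lie in a ball of radius $R$. By comparison of volumes, the logarithm of the size of this set is at most $CLW^2D\log(2nLWR)$. Apply \eqref{eq:conc} to each member with $t^2=C'LW^2D\log(2nLWR)$, where $C'$ is a large constant. The total failure probability is at most $\delta/(4LR)$. Summed over $L'\le L$ and $R=1,2,4,\dots$, it is at most $\delta/2$.

By Markov's inequality, $n^{-1}\sum_i\|a_i\|^2\le2\beta^2/\delta$ with probability at least $1-\delta/2$. On this event \eqref{eq:near} shows that passing to the nearest member of the net changes $\err$ and $\terr$ by at most $C/\sqrt n$. For a given $F$, choose the power of two $R$ with $\Lambda(F)\le R<2\Lambda(F)$. Then $|\err(F)-\terr(F)|\le s(1+t)+C/\sqrt n$, which is the stated bound. \qed

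\end{document}
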